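\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Median ANOVA: one moment-free decomposition\\
for all doubling losses and radial kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

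\begin{document}
\maketitle

\begin{abstract}
The ANOVA functionals of a model with independent inputs are least-squares
objects. They do not exist for Cauchy outputs, and kernel-based measures
computed from them can overstate an effect by an arbitrarily large factor. We
replace means with medians. For any hierarchical family of interactions of
bounded order, we prove that the least absolute deviation fit is a best
approximation, up to a constant factor, for all doubling losses at once. These
include the $L^p$ losses with $0<p<\infty$, the probability of a nonzero error,
and the losses given by the Gaussian, Laplacian and Cauchy kernels at every
bandwidth. The constant does not depend on the number of inputs, their
distributions or the output dimension. We also i) construct a fit with this
property for every measurable model, ii) extend Sobol's variance identity, as a
two-sided inequality, to all these losses, iii) show for finite-valued inputs
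that one linear program on $M$ model runs has the same guarantee for all bounded
losses, up to an error of order $D\log M/M$, where $D$ is the number of
parameters. None of these three results requires a moment of the output.
\end{abstract}

\section{Introduction}

For a model $Y=f(X)$ with independent inputs $X=(X_1,\dots,X_d)$, sensitivity
analysis asks which inputs and interactions can be discarded, and at what cost.
When the cost is the mean squared error, the ANOVA decomposition $f=\sum_uf_u$
gives a complete answer (\cite{hoeffding48,efron81,sobol93}). If $\U$ is a family
of subsets of inputs that is closed under taking subsets, and $\A(\U)$ is the set
of models with interactions in $\U$, then
\begin{equation}\label{eq:sobol}
\inf_{q\in\A(\U)}\E|f-q|^2=\E\Big|f-\sum_{u\in\U}f_u\Big|^2
=\sum_{u\notin\U}\E|f_u|^2 .
\end{equation}
The first equality identifies the best reduced model. The second one expresses
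the cost of every reduction through a single list of terms.

The variance is a poor summary of skewed or heavy-tailed outputs, and several
alternatives are in use. One may decompose a feature map of the output instead of
the output (\cite{daveiga21}), or solve a new minimization problem for each loss
(\cite{fort16}). Lamboni \cite{lamboni23} proposed to keep one decomposition of
the output itself, and to evaluate its ANOVA functionals (AFs) with many kernels
$k$, by means of
\begin{equation}\label{eq:D}
\D_k(G):=\big|\E\,k(G,G')-k(0,0)\big| ,
\end{equation}
where $G'$ is an i.i.d.\ copy of the functional $G$. A stated aim of that
approach is to handle every distribution, including the Cauchy one. However, the
AFs are built from conditional expectations, so the output must be integrable.
Even for bounded outputs, a least-squares residual need not be small in the sense
of $k$ when a small residual exists. With a fixed Gaussian kernel, the total AF
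of an input can be arbitrarily larger than the whole output
(Section~\ref{sec:ex}). This raises the question of whether \emph{any} single
decomposition can serve all such kernels and all output distributions.

The aim of this paper is to show that one can, and that it is given by least
absolute deviation (LAD). If the sets in $\U$ have at most $m$ elements and $g$
minimizes $\E|f-g|$ over $\A(\U)$, we prove that
\begin{equation}\label{eq:main}
\E\,\ell(|f-g|)\le C(m,\lambda)\inf_{q\in\A(\U)}\E\,\ell(|f-q|)
\end{equation}
for every nondecreasing $\ell$ with $\ell(0)=0$ and $\ell(2t)\le\lambda\ell(t)$.
Thus one convex program solves a whole family of nonconvex problems up to a
constant factor. By a theorem of Bourgain \cite{bourgain80}, the usual ANOVA
truncation has such a property for $\ell(t)=t^p$ with $1<p<\infty$. It loses it at
$p=1$ (\cite{rw19}) and for bounded kernels. We extend both equalities in
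\eqref{eq:sobol}, up to constants, to all these losses and to all measurable
models.

The paper is organized as follows. Section~\ref{sec:def} defines median fits.
Section~\ref{sec:sign} gives the inequality on which all the results rest, and the
existence of median fits without moments. Section~\ref{sec:opt} contains
\eqref{eq:main}, the extension of Sobol's identity and the consequences for
kernel-based measures. Section~\ref{sec:emp} deals with estimation from a sample.
We discuss earlier results in Section~\ref{sec:link}, examine the assumptions
through examples in Section~\ref{sec:ex} and conclude in Section~\ref{sec:con}.

\section*{General notations}

The inputs $X_1,\dots,X_d$ are independent and take values in arbitrary
measurable spaces. We write $X'$ for an i.i.d.\ copy of $X$, $[d]:=\{1,\dots,d\}$
and $X=(X_u,X_{\sim u})$ for $u\subseteq[d]$. Functions are measurable, take values
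in $\R^n$ unless stated otherwise, and are identified when they agree almost
surely (a.s.). The symbol $|\cdot|$ is the Euclidean norm or the cardinality.

The operator $\E_i$ integrates out $X_i$. An integrable $\phi$ has the Hoeffding
components $\phi_u:=\prod_{i\in u}(I-\E_i)\prod_{i\notin u}\E_i\,\phi$. For
$\rho\in[0,1]$, the function $T_\rho\phi:=\sum_u\rho^{|u|}\phi_u$ is the average of
$\phi$ when each input is independently kept with probability $\rho$ and resampled
otherwise. The pick-freeze differences of any function $q$ are
\[
\partial_uq(X,X'):=\sum_{a\subseteq u}(-1)^{|a|}q(X'_a,X_{\sim a}).
\]
Constants depend only on the indicated parameters. They never depend on $d$, $n$,
the model or the input distributions.

\section{Median ANOVA functionals}\label{sec:def}

A nonempty family $\U$ of subsets of $[d]$ is \emph{hierarchical of order $m$} if
it is closed under taking subsets and its members have at most $m$ elements.
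Throughout, $\U$ is such a family and $m\ge1$. The space $\A(\U)$ consists of the
sums $\sum_{u\in\U}q^{(u)}(X_u)$, with no integrability condition. We write $\A_m$
for this space when $\U$ contains all the sets with at most $m$ elements. Note
that $\partial_uq=0$ if $q\in\A(\U)$ and $u\notin\U$.

\begin{defi}\label{def:fit}
A bounded function $s$ is \emph{balanced} if $\E[s\,|\,X_u]=0$ for all $u\in\U$.
For $0<\kappa\le1$, a function $g\in\A(\U)$ is a \emph{$\kappa$-median fit} of $f$
if there is a balanced $s$ such that
\[
|s|\le1,\qquad \ip{s}{f-g}\ge\kappa\,|f-g|\quad\text{a.s.}
\]
The residual $R_\U:=f-g$ is called a \emph{median AF}.
\end{defi}

For a scalar output and $u\in\U$, the definition implies that
$\PP(f>g\,|\,X_u)$ and $\PP(f<g\,|\,X_u)$ are at most $1/(1+\kappa)$. For $\kappa=1$
the residual therefore has conditional median zero, whereas the residual in
\eqref{eq:sobol} has conditional mean zero. Median fits need not be unique, and
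our results hold for each of them.

\begin{lemma}\label{lem:lad}
If $f$ is integrable, then $\E|f-q|$ attains its minimum over $\A(\U)$, and every
minimizer is a $1$-median fit.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lad}.\end{proof}

An input may be a group of variables. The total AF of \cite{lamboni23} is the
least-squares residual for two inputs $(X_u,Z)$ and the models that depend on $Z$
only. Here $Z$ is $X_{\sim u}$, or the independent noise of a dependency model. Its
median version is thus a case of Definition~\ref{def:fit} with $m=1$.

\section{Balanced functions and low-order models}\label{sec:sign}

\subsection{A sign inequality}

If $s$ is balanced and $q\in\A(\U)$ is integrable, then $\E\ip sq=0$. Hence $s$
cannot point in the direction of $q$ everywhere, unless $q=0$. This identity alone
would allow the disagreement to be confined to a very rare event on which $q$ is
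very large. The next theorem excludes this. For $q\in\A_m$, define
\[
V_\U(q):=\Big(\sum_{u\notin\U}|\partial_uq(X,X')|^2\Big)^{1/2},
\]
which vanishes when $q\in\A(\U)$.

\begin{theorem}\label{th:sign}
Let $s$ be balanced with $|s|\le1$, and let $q\in\A_m$, $0<\kappa\le1$, $p\ge2$. Put
$Z:=(\kappa|q|-\ip sq)_++V_\U(q)$. Then
\[
\PP(|q|>t)\le C(m,\kappa,p)\;\E\big[\min(1,Z/t)^p\big],\qquad\forall\,t>0 .
\]
In particular, $\PP(q\ne0)\le C(m,\kappa,2)\,\PP(Z\ne0)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sign}.\end{proof}

\subsection{Random factorial designs}

The proof of Theorem~\ref{th:sign} restricts $s$ and $q$ to a random factorial
design with a bounded number of levels, on which all the moments of $q$ are
comparable. Three lemmas control the loss of balance caused by this restriction.
For a bounded $\phi$ on a product probability space and $w\in\U$, put
\[
L_w[\phi](x_w):=\sum_{u\in\U,\ u\supseteq w}\E\big[|\phi_u|^2\,\big|\,X_w=x_w\big].
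\]

\begin{lemma}\label{lem:dual}
There is a constant $K_m$ such that, on any finite product probability space, the
bounds $L_w[\phi]\le\theta^2$ for all $w\in\U$ imply
$|\E\ip\phi P|\le K_m\theta\,\E|P|$ for all $P\in\A(\U)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dual}.\end{proof}

Let $X^{(1)}=X,X^{(2)},\dots,X^{(N)}$ be i.i.d. The \emph{$N$-level design}
consists of the points $X[y]:=(X_i^{(y_i)})_{i\le d}$ with $y\in[N]^d$. We regard
$\bar\phi(y):=\phi(X[y])$ as a function on the product space $[N]^d$ with the uniform
measure, and we write $\bE,\bP$ for averages over the design. The design is
\emph{$\theta$-good} if $L_w[\bar s](y_w)\le\theta^2$ for all $w\in\U$ and all $y_w$.
The number of these conditions grows with $d$, but the number of levels needed to
satisfy them does not.

\begin{lemma}\label{lem:design}
For $\theta,\delta>0$ and an integer $r\ge1$, there is $N=N(m,\theta,\delta,r)\ge2$
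such that, for every balanced $s$ with $|s|\le1$ and every $v$ with $|v|\le r$,
\[
\PP(\text{the $N$-level design is not $\theta$-good}\mid X_v)\le\delta\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:design}.\end{proof}

The conditioning on $X_v$ lets us use this bound inside events of arbitrarily
small probability, by means of the following lemma.

\begin{lemma}\label{lem:global}
Let $\beta$ be a function of $X$ with values in $[0,1]$ such that
$\E[\beta\,|\,X_v]\le\delta$ whenever $|v|\le r$. For every event $A$ determined by
$X$ and every $\rho\in[0,1]$,
\[
\E[\beta\,\one_A\,T_\rho\one_A]\le(2^r\delta^{1/4}+\rho^{r+1})\,\PP(A).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

\subsection{Existence for any output distribution}

For a non-integrable output, the LAD criterion may be infinite for every
candidate. The last assertion of Theorem~\ref{th:sign} allows us to restore the
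tail of $f$ in stages, changing the fit only on rare events.

\begin{theorem}\label{th:exist}
Every measurable $f$ has a $\kappa$-median fit in $\A(\U)$ for every $\kappa<1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:exist}.\end{proof}

\section{One decomposition for all losses and kernels}\label{sec:opt}

\begin{defi}
For $\lambda\ge1$, the class $\Ls_\lambda$ of \emph{doubling losses} consists of the
nondecreasing $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$ and
$\ell(2t)\le\lambda\ell(t)$ for all $t$. The cost of reducing $f$ to $\U$ is
\[
\Er_\ell(\U):=\inf_{q\in\A(\U)}\E\,\ell(|f-q|)\in[0,\infty].
\]
\end{defi}

\noindent\textbf{Examples of doubling losses.}
\begin{itemize}
\item The powers $t^p$ and the truncated powers $\min(t,c)^p$, with $\lambda=2^p$.
\item The exact-fit loss $\one_{t>0}$, with $\lambda=1$.
\item The losses $1-e^{-\alpha t^2}$, $1-e^{-\alpha t}$ and $1-(1+\alpha t^2)^{-1}$,
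with $\lambda=4$ for all $\alpha>0$.
\end{itemize}

\subsection{Simultaneous near-optimality}

Our main result is the counterpart of the first equality in \eqref{eq:sobol}.

\begin{theorem}\label{th:main}
Let $g$ be a $\kappa$-median fit in $\A(\U)$ of a measurable $f$.

(i) For all $q\in\A(\U)$, $p\ge2$ and $t>0$,
\[
\PP(|f-g|>t)\le C(m,\kappa,p)\;\E\big[\min(1,|f-q|/t)^p\big].
\]

(ii) For all $\lambda\ge1$ and $\ell\in\Ls_\lambda$,
\[
\Er_\ell(\U)\le\E\,\ell(|f-g|)\le C(m,\kappa,\lambda)\,\Er_\ell(\U).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For instance, take a complete factorial table with any number of factors and
levels. Every LAD fit has at most $C(m)$ times as many nonzero residuals as the
sparsest fit. Its residual sum of squares is also at most $C(m)$ times that of
the least-squares fit.

\begin{rem}\label{rem:dep}
Suppose that the inputs are dependent, with a density $\omega$ with respect to a
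product measure, and that $c:=\inf\omega/\sup\omega>0$. Replacing $s$ with
$s\omega/\sup\omega$ shows that a $\kappa$-median fit for this law is a
$c\kappa$-median fit for the product measure. Theorem~\ref{th:main} therefore holds
with constants that also depend on $c$.
\end{rem}

\subsection{Sobol's identity without moments}

We turn to the second equality in \eqref{eq:sobol}. Fix one $\kappa$-median fit $g$
of $f$ in $\A_m$, and put
\[
R:=f-g,\qquad G_u:=\partial_ug\quad(1\le|u|\le m).
\]
These functionals depend neither on the loss nor on $\U$. When $g$ is square
integrable, $2^{-|u|}\E|G_u|^2$ is the superset importance of $u$ for $g$
(\cite{liu06}).

\begin{theorem}\label{th:sobol}
There is $C=C(m,\kappa,\lambda)$ such that, for every hierarchical family $\U$ of
order $m$ and every $\ell\in\Ls_\lambda$,
\[
C^{-1}\Er_\ell(\U)\le
\E\,\ell\Big(\Big[|R|^2+\sum_{u\notin\U,\ |u|\le m}|G_u|^2\Big]^{1/2}\Big)
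\le C\,\Er_\ell(\U).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sobol}.\end{proof}

Thus discarded effects still add in squares when no variance exists. The squares
have to be added before the loss and the expectation are applied.

\subsection{Kernel-based measures}

By a \emph{radial kernel} we mean a positive definite kernel
$k(y,y')=\varphi(|y-y'|)$ on $\R^n$ with $\varphi$ nonincreasing. For each $\U$, choose
any $\kappa$-median fit and let $R_\U$ be its residual.

\begin{corollary}\label{cor:ker}
There is $C=C(m,\kappa)$ such that, for every measurable $f$ and every radial
kernel $k$, the measure \eqref{eq:D} has the following properties.

(i) $\D_k(R_\U)\le C\,\D_k(f-q)$ for all $q\in\A(\U)$. In particular,
$\D_k(R_\U)\le C\,\D_k(f)$, and $\D_k(R_\U)\le C\,\D_k(R_{\U'})$ if $\U'\subseteq\U$.

(ii) If $\varphi(t)<\varphi(0)$ for $t>0$, then $\D_k(R_\U)=0$ if and only if
$f\in\A(\U)$.

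(iii) If $\U=\U_1\cap\dots\cap\U_J$, where the $\U_j$ are hierarchical of order $m$
and $J$ is arbitrary, then $\D_k(R_\U)\le C\sum_{j=1}^J\D_k(R_{\U_j})$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:ker}.\end{proof}

There is no restriction on the bandwidth. Point (iii) is the guarantee needed for
screening: the cost of discarding many effects together is controlled by the sum
of the separate costs.

\section{Empirical median fits}\label{sec:emp}

In this section the output is scalar, and the inputs that occur in $\U$ take
finitely many values, so that $D:=\dim\A(\U)$ is finite. The other inputs are
arbitrary and may be unobserved. This covers every joint law of a real response and
independent finite-valued factors, such as binned continuous inputs.

Given $M$ i.i.d.\ model runs with empirical mean $\widehat\E$, let $\widehat g$ be
any minimizer of $\widehat\E|f-q|$ over $\A(\U)$. It is obtained by linear
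programming, without a tuning parameter and without knowing the input
distributions.

\begin{theorem}\label{th:emp}
There is a nonnegative function $\varepsilon$ of the sample with
$\E\,\varepsilon^2\le C_0\,D\log(2M)/M$, where $C_0$ is absolute, such that a.s.
\[
\E\big[\ell(|f(X)-\widehat g(X)|)\,\big|\,\text{sample}\big]
\le C(m,\lambda)\,\big(\Er_\ell(\U)+\varepsilon^2\big)
\]
simultaneously for all $\lambda\ge1$ and all $\ell\in\Ls_\lambda$ with $\ell\le1$.
Here $X$ is independent of the sample.
\end{theorem}
\begin{proof}See Appendix~\ref{app:emp}.\end{proof}

No lower bound on the probabilities of the levels is needed. The rate cannot be
improved in general, apart from the logarithm. Indeed, take one input with
$2\le D\le M$ levels, of which $D-1$ have probability $1/M$, and let the values of
$f$ be independent random signs. Then $\Er_\ell(\U)=0$. Each rare level is unseen
with probability at least $1/4$, so every estimator has expected exact-fit loss at
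least $(D-1)/(8M)$.

\section{Links with other results}\label{sec:link}

\subsection{Hoeffding projections}

Bourgain \cite{bourgain80} proved that the orthogonal projection onto $\A_m$ is
bounded on $L^p$ uniformly in $d$ for $1<p<\infty$, and Kwapie\'n \cite{kwapien10}
improved the constant. Bourgain also compared the $L^p$ norm of an element of $\A_m$
with that of its square function, for $1\le p<\infty$. At the endpoint $p=1$, Rzeszut
and Wojciechowski \cite{rw19} obtained boundedness on Hardy spaces, and Rzeszut
\cite{rzeszut19} proved decomposition and interpolation theorems for Hoeffding
subspaces. Doubling functions of nonnegative generalized $U$-statistics of order
two were studied in \cite{klass97}. Theorems~\ref{th:main} and~\ref{th:sobol} give
nonlinear counterparts of Bourgain's two results on the whole range
$0\le p<\infty$, where $p=0$ stands for the exact-fit loss.

\subsection{Robust fitting}

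Fitting tables by medians goes back to Tukey \cite{tukey77}; see
\cite{kemperman84} for its relation to LAD. Terbeck and Davies \cite{terbeck98}
studied which patterns of interactions and outliers LAD identifies in two-way
tables. Recovery from gross errors by linear programming is known under
conditions of restricted isometry type (\cite{candes05}), and efficient robust
regression is known under hypercontractivity assumptions (\cite{klivans18}). Such
conditions do not hold uniformly over ANOVA spaces, which contain the indicators
of rare levels. Theorems~\ref{th:main} and~\ref{th:emp} use independence instead.

\subsection{Origin of the tools}

The proof of Theorem~\ref{th:sign} ends with a distributional iteration in the
manner of Burkholder and Gundy \cite{bg70}. Lemma~\ref{lem:dual} is an
$H^1$--BMO type estimate, and its square-function step is due to Bourgain.
Lemma~\ref{lem:global} is a simple form of the global hypercontractivity principle
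of Keevash, Lifshitz, Long and Minzer \cite{kllm24}. Lemma~\ref{lem:design} uses
Hoeffding's representation of a $U$-statistic by averages of independent terms
\cite{hoeffding63}. The small penalties in the proof of Theorem~\ref{th:exist} are
inspired by Ekeland's principle \cite{ekeland74}.

\section{Analytical examples}\label{sec:ex}

\subsection{Fitting criteria other than absolute deviation}

Let $X_1$ be Bernoulli with parameter $\pi<1/2$, let $X_2$ be a random sign, and
let $f=aX_1X_2$. The total AF of $X_1$ is $G=a(X_1-\pi)X_2$, which is also the
least-squares residual of the additive model. For $k(y,y')=e^{-(y-y')^2}$ we have
$\D_k(f)\le2\pi$, while $\lim_{a\to\infty}\D_k(G)\ge1/2$. The ratio is unbounded. In
\cite{lamboni23}, this regime is avoided by tying the bandwidth to the range or the
variance of the output.

In fact, a convex criterion with the property \eqref{eq:main} must be equivalent
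to absolute deviation. Let $\psi$ be convex and increasing with $\psi(0)=0$. Suppose
that, for every bounded scalar $f$, some constant $c$ minimizing $\E\psi(|f-c|)$ is
optimal for the exact-fit loss up to a factor $C$. Take $f=aX_1$ with $a>0$ and
$\pi=1/(C+2)$. Then $c$ must be $0$, and its optimality gives
$\pi\psi'_-(a)\le(1-\pi)\psi'_+(0)$. As $a$ is arbitrary,
$\psi'_+(0)\,t\le\psi(t)\le(C+1)\psi'_+(0)\,t$ for all $t$.

\subsection{Role of the assumptions}

\emph{Doubling.} Let the inputs be $d$ random signs with $d$ odd, let
$S=d^{-1/2}\sum_iX_i$ and $f=\operatorname{sign}S$. Since $\E|S|\ge3^{-1/2}$, some
multiple of $S$ is within $\sqrt{2/3}<5/6$ of $f$ in $L^2$. Any additive LAD fit $g$
therefore has $\E[fg]\ge1-\E|f-g|\ge1/6$. As $\E f=0$ and $|\E[fX_i]|\le d^{-1/2}$, we
get $\max|g|\ge\sqrt d/6$. Thus \eqref{eq:main} fails for $\ell=\one_{t>1}$ and large $d$,
because its right-hand side is zero.

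\emph{Bounded order.} Take $d=m+1$ random signs and the indicator $f$ of
$(1,\dots,1)$. With $s=\prod_iX_i$, the function $f-2^{-d}s$ is a $1$-median fit in
$\A_m$, and its residual never vanishes. The constant for the exact-fit loss is
therefore at least $2^{m+1}$.

\emph{Independence.} Let $(X_1,X_2)$ be uniform on a cycle of $2N$ cells in an
$N\times N$ table, and let $s=\pm1$ alternate along the cycle. The additive functions
are those orthogonal to $s$. If $f$ is the indicator of a cell where $s=1$, then
$f-s/(2N)$ is a $1$-median fit whose exact-fit loss is $2N$ times the optimum. Some
condition such as that of Remark~\ref{rem:dep} is thus needed.

\section{Conclusion}\label{sec:con}

A single decomposition of a model can be evaluated with all doubling losses and
all radial kernels, provided that it is built from medians. It exists for every
output distribution, it gives the cost of every hierarchical reduction of bounded
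order up to a constant, and for finite-valued inputs it can be learned by linear
programming at a nearly optimal rate.

The constants produced by the proofs are large, so the results compare orders of
magnitude and do not rank effects of similar size. We have not determined their
optimal growth in $m$. We also do not know whether Theorem~\ref{th:exist} holds with
$\kappa=1$ for every non-integrable model.

\begin{appendices}

\section{Two standard estimates}\label{app:std}

\emph{From tails to losses.} Let $W,Z\ge0$ satisfy
$\PP(W>t)\le C\,\E[\min(1,Z/t)^p]$ for all $t>0$. A dyadic decomposition gives
\begin{equation}\label{eq:dyadic}
\PP(W>t)\le C\sum_{j\ge1}2^{-(j-1)p}\,\PP(2^jZ>t).
\end{equation}
By taking limits, this also holds for $t=0$, and with $\ge t$ in place of $>t$ for
$t>0$. The sets $\{\ell>a\}$, $a\ge0$, are empty or half-lines of these types.
Integrating over $a$, we obtain for $\ell\in\Ls_\lambda$ and $2^p\ge2\lambda$
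\begin{equation}\label{eq:loss}
\E\,\ell(W)\le C\sum_{j\ge1}2^{-(j-1)p}\lambda^j\,\E\,\ell(Z)\le2^pC\,\E\,\ell(Z).
\end{equation}
We also use $\ell(a+b)\le\lambda(\ell(a)+\ell(b))$ freely.

\emph{Hypercontractivity.} Consider a uniform product space with at most $B$ values
for each input, and $P\in\A_m$ on this space. Then
\begin{equation}\label{eq:hyp}
\|P\|_p\le(pB)^{m/2}\|P\|_2,\qquad p\ge2 .
\end{equation}
For scalar $P$, see \cite[Chapter 10]{odonnell14}. The vector case follows from the
triangle inequality in $L^{p/2}$. Put $H:=(4B)^m$, so that
$\|P\|_4^2\le H\|P\|_2^2$. The H\"older and Paley--Zygmund inequalities give
\begin{equation}\label{eq:pz}
\|P\|_2\le H\|P\|_1,\qquad\PP\big(|P|\ge\tfrac12\|P\|_2\big)\ge\frac1{2H^2}.
\end{equation}
By \eqref{eq:hyp}, Markov's inequality, \eqref{eq:loss} with $Z=\|P\|_2$, and
\eqref{eq:pz}, there is $C=C(m,B,\lambda)$ with
\begin{equation}\label{eq:equiv}
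C^{-1}\ell(\|P\|_2)\le\E\,\ell(|P|)\le C\,\ell(\|P\|_2),\qquad\ell\in\Ls_\lambda .
\end{equation}

\section{Proof of Lemma~\ref{lem:lad}}\label{app:lad}

First, $\A(\U)$ is closed under a.s.\ limits. Indeed, a limit $q$ satisfies
$\partial_uq(X,X')=0$ a.s.\ for all $u\notin\U$. By Fubini's theorem, there is a point
$x$ with $\partial_uq(x,X')=0$ a.s.\ for these $u$. Now
$q(X')=\sum_u(-1)^{|u|}\partial_uq(x,X')$, and the term indexed by $u$ depends only on
$X'_u$.

We prove a statement that is also needed in Appendix~\ref{app:exist}. Call $\xi$ a
\emph{sign} of $h$ if $|\xi|\le1$ and $\ip\xi h=|h|$. For an integrable $F$, a function
$\zeta$ with $\sup|\zeta|<1$ and a number $\theta\ge0$, consider
\begin{equation}\label{eq:I}
I(q):=\E\big[|F-q|-\ip\zeta q+\theta|q|\big],\qquad q\in\A(\U)\cap L^1 .
\end{equation}
We claim that $I$ has a minimizer, and that at every minimizer $q$ there are signs
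$\xi$ of $F-q$ and $\chi$ of $q$ such that $\xi+\zeta-\theta\chi$ is balanced.

The integrand is at least $(1-\sup|\zeta|)|q|-|F|$, so a minimizing sequence is
bounded in $L^1$. By Koml\'os' theorem \cite{komlos67}, it has a subsequence whose
Ces\`aro means converge a.s.\ to an integrable limit. This limit lies in $\A(\U)$, and
it is a minimizer by convexity and Fatou's lemma.

Formula \eqref{eq:I} defines a continuous convex function on all of $L^1$. At a
minimizer over a subspace, some subgradient annihilates that subspace. The
subgradients of the $L^1$ norm at $h$ are the signs of $h$, so by the sum rule this
subgradient has the form $-\xi-\zeta+\theta\chi$. It annihilates all bounded functions
of $X_u$ for $u\in\U$, which proves the claim. The lemma is the case $F=f$, $\zeta=0$,
$\theta=0$.

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

We first show that
\begin{equation}\label{eq:sq}
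\E\Big(\sum_u|P_u|^2\Big)^{1/2}\le C(m)\,\E|P| .
\end{equation}
The map $\rho\mapsto T_\rho P$ is a polynomial of degree at most $m$, and
$\|T_\rho P\|_1\le\|P\|_1$ on $[0,1]$. Interpolation at $m+1$ points bounds the $L^1$
norms of its coefficients $\sum_{|u|=j}P_u$ by $C(m)\|P\|_1$. We may thus assume
$P=\sum_{|u|=j}P_u$.

For $\eta$ uniform on $\{0,1\}^d$, put $F_x(\eta):=\sum_uP_u(x)\prod_{i\in u}\eta_i$. For
fixed $\eta$ this is a conditional expectation of $P$, so $\E|F_X(\eta)|\le\E|P|$. For
fixed $x$, its Walsh coefficients of degree $j$ are $\pm2^{-j}P_u(x)$. By
\eqref{eq:pz}, $(\sum_u|P_u(x)|^2)^{1/2}\le2^m\|F_x\|_2\le16^m\|F_x\|_1$, and
\eqref{eq:sq} follows.

Now let $Q:=\sum_{u\in\U}|\phi_u|^2$ and $\Omega:=\{Q\le2^{m+1}\theta^2\}$. For $u\in\U$,
\[
\E[Q\,|\,X_u]=\sum_{u'\in\U}\E\big[|\phi_{u'}|^2\,\big|\,X_{u\cap u'}\big]
\le\sum_{w\subseteq u}L_w[\phi]\le2^m\theta^2 .
\]
Hence $\PP(\Omega\,|\,X_u)\ge1/2$. Since $P_u=0$ for $u\notin\U$,
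\[
|\E\ip\phi P|\le\sum_{u\in\U}\E\big[|\phi_u||P_u|\big]
\le2\,\E\Big[\one_\Omega\sum_{u\in\U}|\phi_u||P_u|\Big]
\le2^{(m+3)/2}\theta\,\E\Big(\sum_u|P_u|^2\Big)^{1/2}.
\]
We conclude by \eqref{eq:sq}.

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

Put $\alpha:=16^{-m}\theta^2$ and fix an integer $b\ge\max(2,4e(m+1)/\alpha)$. We shall
take $N=\nu b$ with $\nu$ large.

\emph{Step 1: the $b$-level design.} Let $\Lambda_w$ be the value of
$L_w[\bar s](1,\dots,1)$ for the $b$-level design. We claim that
\begin{equation}\label{eq:small}
\Lambda_w\le4^m,\qquad\sum_{w\in\U}\Lambda_w\le(2b)^m,\qquad
\E[\Lambda_w\,|\,X_w]\le4^m\,\frac{m+1}b .
\end{equation}
Given $y_w$, the components $\bar s_u$ with $w\subseteq u\subseteq[d]$ are orthogonal.
Their sum is $\prod_{i\in w}(I-\bE_i)\bar s$, which is bounded by $2^m$. This gives the
first bound. The second one follows from
$\Lambda_w\le b^m\sum_{u\in\U,\,u\supseteq w}\bE|\bar s_u|^2$, because each $u\in\U$ has at
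most $2^m$ subsets.

For the third bound, write $u=w\cup a\in\U$ with $a\cap w=\emptyset$. At
$y_w=(1,\dots,1)$, the value $\bar s_u(y)$ is obtained by applying to $s$, in the
variable $i$, the functional
\[
\Big(1-\frac1b\Big)\delta_1-\frac1b\sum_{j\ge2}\delta_j\ \ (i\in w),\qquad
\delta_{y_i}-\frac1b\sum_j\delta_j\ \ (i\in a),\qquad
\frac1b\sum_j\delta_j\ \ (i\notin u),
\]
where $\delta_j$ is evaluation at $X_i^{(j)}$. Expand the product over $w$ into
$2^{|w|}$ terms, indexed by the set $w'\subseteq w$ on which $\delta_1$ is chosen.
Condition on $X_w$, and let $\sigma:=s(X_{w'},\cdot)$, with Hoeffding components
$\sigma_c$.

Each of the functionals acting on $\sigma$ sends constants and centered functions to
orthogonal random variables. For $i\in a$, it kills constants and multiplies the
inner products of centered functions by $1-1/b$. For the other $i$, it multiplies the
squared norms of constants by at most $1$, and the inner products of centered
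functions by a factor at most $1/b$. The term indexed by $w'$ thus has conditional
second moment at most
\[
\sum_{c\supseteq a}(1-1/b)^{|a|}\,b^{-|c\setminus a|}\,\|\sigma_c\|_2^2 .
\]
Here $\sigma_a=0$, because $s$ is balanced and $w'\cup a\in\U$.

Now sum over $a$. Delete each element of $c$ independently with probability $1/b$.
The total weight of $\|\sigma_c\|_2^2$ is at most the probability that what remains is
a proper subset of $c$ with at most $m$ elements. This requires deleting one of the
first $\min(|c|,m+1)$ elements, so the weight is at most $(m+1)/b$. Since
$\|\sigma\|_2\le1$, the Cauchy--Schwarz inequality over $w'$ gives the third bound.

\emph{Step 2: comparison with subdesigns.} Consider the $N$-level design, and fix
$w\in\U$ and $y_w$. Let $J=\prod_iJ_i$, where the $J_i$ are independent uniform
$b$-subsets of $[N]$, conditioned to contain $y_i$ when $i\in w$. We claim that
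\begin{equation}\label{eq:jensen}
L_w[\bar s](y_w)\le4^m\,\E_J\,L_w[\bar s|_J](y_w),
\end{equation}
where $J$ carries the uniform measure.

Draw $y_i$ uniformly in $J_i$ for $i\notin w$, and let $u\in\U$ contain $w$. Then
$y_{u\setminus w}$ is uniform on $[N]^{u\setminus w}$. Given $y_u$, the $J_i$ are
independent and uniform subject to $y_i\in J_i$ for $i\in u$. Averaging in each
variable gives
\[
\E\big[(\bar s|_J)_u(y_u)\,\big|\,y_u\big]
=\Big(\frac{1-1/b}{1-1/N}\Big)^{|u|}\bar s_u(y_u).
\]
The ratio is at least $1/2$, and Jensen's inequality yields \eqref{eq:jensen}.

\emph{Step 3: concentration.} We can couple $\nu$ copies $J^1,\dots,J^\nu$ of $J$,
independently of the design, so that for each $i$ the sets $J_i^1,\dots,J_i^\nu$ are
disjoint, apart from the common level $y_i$ when $i\in w$. Put
\[
\xi_l:=4^{-m}L_w[\bar s|_{J^l}](y_w)\in[0,1],\qquad
z:=(X_i^{(y_i)})_{i\in w},\qquad \mu:=4^{-m}\E[\Lambda_w\,|\,X_w=z].
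\]
Given the sets $J^l$ and $(X_v,z)$, the $\xi_l$ are independent. At most $r$ of them use
an entry of $X_v$ that is not part of $z$, and the others have conditional mean $\mu$.
By \eqref{eq:jensen} and Jensen's inequality, for $\omega>0$,
\[
\E\big[\exp\big(\omega\nu16^{-m}L_w[\bar s](y_w)\big)\,\big|\,X_v,z\big]
\le\exp(\omega r+\nu\mu e^\omega).
\]
By \eqref{eq:small} and the choice of $b$, we have $2e\mu/\alpha\le1/2$. Assume
$\nu\alpha/2\ge r$ and take $e^\omega=\alpha/(2\mu)$, or let $\omega\to\infty$ if $\mu=0$.
Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\PP\big(L_w[\bar s](y_w)>\theta^2\,\big|\,X_v,z\big)
\le\Big(\frac{2e\mu}\alpha\Big)^{\nu\alpha/2}
\le\frac{4e}\alpha\,2^{-\nu\alpha/2}\,\mu .
\end{equation}

\emph{Step 4: union bound.} The factor $\mu$ makes \eqref{eq:chernoff} summable over
$w$. With $a_0:=\{i\in v\cap w:y_i=1\}$,
\[
\E[\mu\,|\,X_v]=4^{-m}\E[\Lambda_w\,|\,X_{a_0}]\le\sum_{a\subseteq v}\E[\Lambda_w\,|\,X_a].
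\]
There are at most $N^m$ choices of $y_w$ for each $w$. By the second bound in
\eqref{eq:small}, the probability in the lemma is at most
$(4e/\alpha)\,2^{-\nu\alpha/2}(\nu b)^m\,2^r(2b)^m$. This is below $\delta$ for a large
$\nu$ that depends only on $m,\theta,\delta,r$.

\section{Proof of Lemma~\ref{lem:global}}\label{app:global}

Let $P=\sum_{|u|\le r}P_u$ be bounded and scalar. Write $P^2=\sum_wQ_w$ with
$Q_w:=\sum_{u\cap u'=w}P_uP_{u'}$, and condition on $X_w$. The two factors of
$P_uP_{u'}$ are then independent, and the product is centered in each variable of
$(u\cup u')\setminus w$. Products with different unions are thus orthogonal, and each
union comes from at most $4^r$ pairs. Hence
\[
\E[Q_w^2\,|\,X_w]\le4^r\Big(\sum_{u\supseteq w}\E[P_u^2\,|\,X_w]\Big)^2 .
\]
Since $\E[\beta^2\,|\,X_w]\le\delta$, the conditional Cauchy--Schwarz inequality gives
\[
\E[\beta^2P^2]\le\sum_w\E[\beta Q_w]
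\le2^r\delta^{1/2}\sum_w\sum_{u\supseteq w}\E P_u^2\le4^r\delta^{1/2}\,\E P^2 .
\]
Apply this to the part of $T_\rho\one_A$ of order at most $r$. The remaining part has
$L^2$ norm at most $\rho^{r+1}\|\one_A\|_2$. Therefore
$\|\beta T_\rho\one_A\|_2\le(2^r\delta^{1/4}+\rho^{r+1})\|\one_A\|_2$, and the
Cauchy--Schwarz inequality ends the proof.

\section{Proof of Theorem~\ref{th:sign}}\label{app:sign}

Put $\Psi(t):=\E[\min(1,Z/t)^p]$, $K:=2^{m+1}$ and $\theta:=\kappa/(2K_m)$. Choose $r$, and
then $\delta$, so that
\begin{equation}\label{eq:choice}
K\Big(2^r\delta^{1/4}+\Big(\frac m{m+1}\Big)^{r+1}\Big)\le\frac12K^{-p}.
\end{equation}
Take $N$ from Lemma~\ref{lem:design}, and put $H:=(4N^2)^m$ and
$\gamma:=(\kappa/(8H))^2$. All these numbers depend only on $m,\kappa,p$.

\emph{Step 1: good designs.} Fix a $\theta$-good design. Extend $\bP$ to the uniform law
of the pairs $(y,y')$ with $y_i\ne y_i'$ for all $i$. This is a product space with fewer
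than $N^2$ values for each input, and $y$ is still uniform. Norms in this step refer to
$\bP$. Let $\bar Z$ and $\bar V$ be the values of $Z$ and $V_\U(q)$ at $(X[y],X[y'])$.
Choose $\tau\ge0$ such that
\[
\bP(\bar Z>\tau)\le\gamma\le\bP(\bar Z\ge\tau).
\]
The function $\bar V\le\bar Z$ is the norm of a vector-valued function of order $m$. As
$\gamma<1/(2H^2)$, \eqref{eq:pz} gives $\|\bar V\|_2\le2\tau$. Moreover,
\[
\bE[\partial_u\bar q(y,y')\,|\,y]
=\Big(\frac N{N-1}\Big)^{|u|}\sum_{w\supseteq u}\bar q_w(y),
\]
so that $\|\partial_u\bar q\|_2\ge\|\bar q_u\|_2$. Hence $P:=\sum_{u\in\U}\bar q_u$ satisfies
$\|\bar q-P\|_2\le2\tau$. By Lemma~\ref{lem:dual},
\[
\bE\ip{\bar s}{\bar q}\le\frac\kappa2\|P\|_1+2\tau\le\frac\kappa2\|\bar q\|_1+3\tau .
\]
On the other hand, $\kappa|\bar q|-\ip{\bar s}{\bar q}\le\min(\bar Z,2|\bar q|)$. Splitting
according to whether $\bar Z\le\tau$ and using \eqref{eq:pz}, we get
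\[
\kappa\|\bar q\|_1-\bE\ip{\bar s}{\bar q}\le\tau+2\sqrt\gamma\,\|\bar q\|_2
\le\tau+\frac\kappa4\|\bar q\|_1 .
\]
These two inequalities give $\|\bar q\|_1\le16\tau/\kappa$. By \eqref{eq:hyp} and
\eqref{eq:pz}, $\|\bar q\|_p\le C_1\tau$ with $C_1=C_1(m,\kappa,p)\ge1$. Therefore
\[
\bP(|\bar q|>t)\le C_1^p\min(1,\tau/t)^p\le C_2\,\bE\big[\min(1,\bar Z/t)^p\big],
\qquad C_2:=C_1^p/\gamma .
\]

We now average over the design. Its law and its goodness are invariant under
separate permutations of the levels of each input. Also, each pair $(X[y],X[y'])$ has
the law of $(X,X')$. It follows that
\begin{equation}\label{eq:good}
\PP\big(|q(X)|>t,\ \text{the design is $\theta$-good}\big)\le C_2\Psi(t).
\end{equation}

\emph{Step 2: bad designs.} Let $\beta(X)$ be the conditional probability, given $X$,
that the design is not $\theta$-good. By Lemma~\ref{lem:design}, it satisfies the
assumption of Lemma~\ref{lem:global}.

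Color the inputs independently and uniformly with $m+1$ colors. For
$a\subseteq[m+1]$, obtain $X^a$ from $X$ by replacing $X_i$ with $X_i'$ when the color of
$i$ lies in $a$. A set of at most $m$ inputs misses some color, so
$\sum_a(-1)^{|a|}q(X^a)=0$. Put $A:=\{|q|>t/K\}$. If $|q(X)|>t$, then $X\in A$, and
$X^a\in A$ for some $a\ne\emptyset$. Taking the conditional expectation given $X$,
\[
\one_{|q|>t}\le\one_A\sum_{a\ne\emptyset}T_{\rho_a}\one_A,\qquad
\rho_a:=1-\frac{|a|}{m+1}\le\frac m{m+1}.
\]
Lemma~\ref{lem:global} and \eqref{eq:choice} now give
$\E[\beta\one_{|q|>t}]\le\frac12K^{-p}\,\PP(A)$.

\emph{Step 3: iteration.} Adding \eqref{eq:good}, we obtain for all $t>0$
\[
\PP(|q|>t)\le C_2\Psi(t)+\tfrac12K^{-p}\,\PP(|q|>t/K).
\]
Since $\Psi(t/K)\le K^p\Psi(t)$ and probabilities are at most one, iteration gives
$\PP(|q|>t)\le2C_2\Psi(t)$. The last assertion follows by letting $t\downarrow0$.

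\section{Proof of Theorem~\ref{th:exist}}\label{app:exist}

Put $\theta:=(1-\kappa)/(1+\kappa)$ and $\theta_j:=2^{-j}\theta$ for $j\ge1$. Let $C_j$ be the
constant $C(m,\theta_j/3,2)$ of Theorem~\ref{th:sign}. Choose $t_j\uparrow\infty$ with
$C_j\PP(|f|>t_j)\le2^{-j}$, and put $F_j:=f\one_{|f|\le t_j}$.

We construct integrable $g_j\in\A(\U)$, signs $\xi_j$ of $h_j:=F_j-g_j$, and functions
$\zeta_j$ with $|\zeta_j|\le\sum_{i<j}\theta_i$, such that $\xi_j+\zeta_j$ is balanced.
Lemma~\ref{lem:lad} gives the case $j=1$, with $\zeta_1=0$. Given stage $j$, let $q$
minimize \eqref{eq:I} with the data $F_{j+1}-g_j$, $\zeta_j$, $\theta_j$, and let $\xi,\chi$ be
the associated signs. Then
\[
g_{j+1}:=g_j+q,\qquad\xi_{j+1}:=\xi,\qquad\zeta_{j+1}:=\zeta_j-\theta_j\chi
\]
have the required properties.

The function $\sigma:=\xi_j-\xi_{j+1}+\theta_j\chi$ is a difference of two balanced
functions, and $|\sigma|\le3$. On $\{|f|\le t_j\}$ we have $q=h_j-h_{j+1}$. There,
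$\ip{\xi_j-\xi_{j+1}}q\ge0$ by the definition of a sign, and so
$\ip\sigma q\ge\theta_j|q|$. Theorem~\ref{th:sign}, applied to $\sigma/3$, gives
\[
\PP(g_{j+1}\ne g_j)\le C_j\,\PP(|f|>t_j)\le2^{-j}.
\]
By the Borel--Cantelli lemma, $g_j$ is a.s.\ eventually constant. Its limit $g$ lies in
$\A(\U)$ by Appendix~\ref{app:lad}, and a.s.\ $h_j=f-g$ for all large $j$.

The functions $s_j:=(\xi_j+\zeta_j)/(1+\theta)$ are balanced, with $|s_j|\le1$ and
$\ip{s_j}{h_j}\ge\kappa|h_j|$. Let $s$ be a weak $L^2$ limit of a subsequence. It is
balanced and $|s|\le1$. Let $\Omega_i$ be the event that $h_j=f-g$ for all $j\ge i$. The
condition that $\ip\cdot{f-g}\ge\kappa|f-g|$ a.s.\ on $\Omega_i$ defines a closed convex
subset of $L^2$. This subset contains $s_j$ for $j\ge i$, hence it contains $s$. As
$\PP(\Omega_i)\to1$, $g$ is a $\kappa$-median fit.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

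Let $s$ be as in Definition~\ref{def:fit}, and let $q\in\A(\U)$. Since
$q-g=(f-g)-(f-q)$,
\[
\kappa|q-g|-\ip s{q-g}\le\kappa|f-g|-\ip s{f-g}+2|f-q|\le2|f-q| .
\]
Also $V_\U(q-g)=0$. Theorem~\ref{th:sign} applied to $q-g$ gives
\[
\PP(|f-g|>t)\le\PP(|f-q|>t/2)+\PP(|q-g|>t/2)
\le(2^p+4^pC)\,\E\big[\min(1,|f-q|/t)^p\big].
\]
This is Point (i). Point (ii) follows from \eqref{eq:loss} by taking the infimum over
$q$.

\section{Proof of Theorem~\ref{th:sobol}}\label{app:sobol}

By the doubling property, it suffices to compare $\Er_\ell(\U)$ with
$\E\,\ell(|R|)+\E\,\ell(V_\U(g))$. Note that $V_\U(g-q)=V_\U(g)$ for $q\in\A(\U)$.

For the first inequality, Theorem~\ref{th:exist} gives a $\frac12$-median fit $q$ of $g$
in $\A(\U)$. Apply Theorem~\ref{th:sign} to $g-q\in\A_m$ with the parameter $\frac12$. Then
$Z=V_\U(g)$, and \eqref{eq:loss} yields $\E\,\ell(|g-q|)\le C\,\E\,\ell(V_\U(g))$. It remains
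to write $f-q=R+(g-q)$.

For the second inequality, we first show that
\begin{equation}\label{eq:V}
\E\,\ell(V_\U(P))\le C\,\E\,\ell(|P|),\qquad P\in\A_m .
\end{equation}
Use the $2$-level design, with $y'$ opposite to $y$. Then
$\partial_u\bar P=2^{|u|}\sum_{w\supseteq u}\bar P_w$, and hence
\[
\bE\sum_u|\partial_u\bar P|^2=\sum_w5^{|w|}\,\bE|\bar P_w|^2\le5^m\,\bE|\bar P|^2 .
\]
Apply \eqref{eq:equiv} to $(\partial_u\bar P)_{u\notin\U}$ and to $\bar P$, and average over
the design. This proves \eqref{eq:V}.

Now let $q\in\A(\U)\subseteq\A_m$ be arbitrary. Theorem~\ref{th:main} gives
$\E\,\ell(|R|)\le C\,\E\,\ell(|f-q|)$. Since $g-q=(f-q)-R$, \eqref{eq:V} gives
$\E\,\ell(V_\U(g))\le C\,\E\,\ell(|g-q|)\le C'\,\E\,\ell(|f-q|)$. Take the infimum over $q$.

\section{Proof of Corollary~\ref{cor:ker}}\label{app:ker}

Put $\ell:=\varphi(0)-\varphi$, so that $\D_k(G)=\E\,\ell(|G-G'|)$. The squared distance
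between $k(\cdot,y)$ and $k(\cdot,y')$ in the reproducing kernel Hilbert space is
$2\ell(|y-y'|)$. Hence $\sqrt\ell$ is subadditive. It follows that $\ell\in\Ls_4$, that
$\ell(at)\le4a^2\ell(t)$ for $a\ge1$, and that
\[
\inf_{c\in\R^n}\E\,\ell(|G-c|)\le\D_k(G)\le4\,\E\,\ell(|G|).
\]
The constants belong to $\A(\U)$. Thus Theorem~\ref{th:main} gives, for $q\in\A(\U)$,
\begin{equation}\label{eq:DE}
\Er_\ell(\U)\le\D_k(R_\U)\le C\,\Er_\ell(\U)\le C\,\D_k(f-q).
\end{equation}
This proves Point (i) and the ``if'' part of Point (ii). Conversely, under the
assumption of Point (ii), $\D_k(R_\U)=0$ forces $R_\U$ to be constant.

For Point (iii), let $W_\U$ be the square root appearing in Theorem~\ref{th:sobol}. Then
$W_\U^2\le W^2:=\sum_jW_{\U_j}^2$. Where $W>0$, we have
$\ell(W_{\U_j})\ge W_{\U_j}^2\,\ell(W)/(4W^2)$. Summing over $j$ gives
$\ell(W_\U)\le4\sum_j\ell(W_{\U_j})$. We conclude by Theorem~\ref{th:sobol} and
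\eqref{eq:DE}.

\section{Proof of Theorem~\ref{th:emp}}\label{app:emp}

We show that $\widehat g$ is a $\frac16$-median fit of a function that differs from $f$
only on a rare event. Put $\A:=\A(\U)$ and $\alpha:=D\log(2M)/M$. We use the Lorentz norm
\[
\|b\|_{2,1}:=\int_0^\infty\PP(|b|>t)^{1/2}\,dt\ \ge\ \|b\|_2 .
\]
For $g,P\in\A$, let $\Gamma_{g,P}:=|P|$ where $(f-g)P>0$, and $\Gamma_{g,P}:=-|P|$ elsewhere.

\emph{Step 1: uniform deviations.} We have
$\Gamma_{g,P}=\int_0^\infty(\one_{A_t}-\one_{B_t})\,dt$, where
\[
A_t:=\{|P|>t,\ (f-g)P>0\},\qquad B_t:=\{|P|>t,\ (f-g)P\le0\}.
\]
These sets are fixed Boolean combinations of $\{P>t\}$, $\{P<-t\}$, $\{f>g\}$ and
$\{f<g\}$. Each of these four families has VC dimension at most $D$. By Sauer's lemma,
the class of all $A_t,B_t$ has at most $S:=2(2M+1)^{4D}$ traces on $2M$ points.

Let $\Delta$ be the supremum over this class of
$|\PP(A)-\widehat\PP(A)|/\max(\PP(A),\widehat\PP(A))^{1/2}$, with $0/0=0$. The relative
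deviation inequalities of Vapnik and Chervonenkis (\cite[Theorem 5.1]{bbl05}) give
$\PP(\Delta>x)\le8Se^{-Mx^2/4}$. Thus $\E\Delta^4\le C\alpha^2$, and every set in the class
satisfies $|\PP(A)-\widehat\PP(A)|\le\Delta\,\PP(A)^{1/2}+\Delta^2$.

Put $T:=\alpha^{-1/2}$ and
\[
W:=\sup_{P\in\A,\ \|P\|_2\le1}\big|(\E-\widehat\E)(|P|-T)_+\big| .
\]
By symmetrization and the contraction principle (\cite[Lemma 6.3 and Theorem
4.12]{lt91}), $\E W^2$ is at most $16$ times the second moment of
$\sup_{\|P\|_2\le1}|M^{-1}\sum_j\epsilon_jP(x^j)|$. Here the $x^j$ are the sample points and
the $\epsilon_j$ are independent random signs. In an orthonormal basis of $\A$, this second
moment is seen to equal $D/M$.

Split the integral for $\Gamma_{g,P}$ at $T$, and use $\E(|P|-T)_+\le1/T$ when
$\|P\|_2\le1$. By homogeneity, for all $g,P\in\A$,
\begin{equation}\label{eq:unif}
|(\E-\widehat\E)\Gamma_{g,P}|\le\varepsilon\|P\|_{2,1},\qquad
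\varepsilon:=2\Delta+2T\Delta^2+2/T+W .
\end{equation}
The bounds above give $\E\,\varepsilon^2\le C_0\alpha$. From now on the sample is fixed.

\emph{Step 2: an almost balanced sign.} Put $h:=f-\widehat g$. The right derivative of
$x\mapsto\widehat\E|h-xP|$ at $0$ is $-\widehat\E\,\Gamma_{\widehat g,P}$, and it is nonnegative.
By \eqref{eq:unif}, $\E\,\Gamma_{\widehat g,P}\le\varepsilon\|P\|_{2,1}$. The left-hand side is the
minimum of $\E[\xi P]$ over the signs $\xi$ of $h$, which form a weakly compact convex
subset of $L^2$. By the minimax theorem, there is one sign $\xi$ of $h$ such that
\[
\E[\xi P]\le\varepsilon\|P\|_{2,1},\qquad\forall\,P\in\A .
\]

\emph{Step 3: correction.} Suppose that $P\in\A$ is written as $a+b$ with $a,b$ bounded,
and let $q$ be an LAD fit of $b$ in $\A$. Then $\|b-q\|_1\le\|b-P\|_1=\|a\|_1$, so that
$\|P-q\|_1\le2\|a\|_1$. Apply Theorem~\ref{th:main}(i) to $b$, with the competitor $0$ and
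$p=4$. Taking square roots in \eqref{eq:dyadic} and integrating over $t$ gives
$\|b-q\|_{2,1}\le C(m)\|b\|_{2,1}$, and hence $\|q\|_{2,1}\le C_3\|b\|_{2,1}$ with
$C_3=C_3(m)$. Writing $P=(P-q)+q$, we obtain
\[
\E[\xi P]\le\inf_{P=a+b}\big(2\|a\|_1+C_3\varepsilon\|b\|_{2,1}\big),\qquad P\in\A .
\]
The right-hand side is a seminorm on all bounded functions. By the Hahn--Banach
theorem, there is $\zeta$ with $|\zeta|\le2$ such that $\E[\zeta P]=\E[\xi P]$ on $\A$ and
$\E[\zeta b]\le C_3\varepsilon\|b\|_{2,1}$ for all bounded $b$. Let $\Omega:=\{|\zeta|>1/2\}$. The
choice $b=\one_\Omega\operatorname{sign}\zeta$ gives $\PP(\Omega)\le4C_3^2\varepsilon^2$.

The function $s:=(\xi-\zeta)/3$ is balanced, $|s|\le1$, and $sh\ge|h|/6$ outside $\Omega$. Thus
$\widehat g$ is a $\frac16$-median fit of $f^*:=f\one_{\Omega^c}+\widehat g\one_\Omega$. Apply
Theorem~\ref{th:main}(ii) to $f^*$. When $\ell\le1$, replacing $f^*$ with $f$ changes each
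expected loss by at most $\PP(\Omega)$, and the theorem follows.

\end{appendices}

\end{document}
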